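\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\na}{\nabla}

\title{A Short Proof for Non-Convex Stochastic Optimization\\ under Generalized Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Jagabathula and Zhou showed that Normalized STORM converges at the rate $O((\log(T/\delta)/T)^{1/3})$ with probability $1-\delta$, for any batch size, under $(L_0,L_1)$-smoothness and affine noise. Their proof bounds the gradients along the whole trajectory, using truncated martingales, a vector concentration inequality and an induction over events. We give a proof that needs no such bound and none of these tools. Normalized steps make the noise level vary slowly, so the estimation error divided by the current noise level is a contracting process with bounded increments. One application of the scalar Hoeffding lemma controls it. We recover the theorem with its full dependence on all parameters, and we also give a short proof of its in-expectation companion. A few more lines remove the factor $\log T$, which those authors left as an open question.
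\end{abstract}

\section{Introduction}

We study the search for an approximate stationary point of
\begin{equation}
\min_{x\in\R^d}F(x)=\E_{\Xi\sim\mathcal D}[f(x,\Xi)],
\end{equation}
where no convexity is assumed and $\mathcal D$ is accessible only through samples. If the sampled gradients are Lipschitz in mean square and have bounded variance, variance reduction finds an $\epsilon$-stationary point with $O(\epsilon^{-3})$ samples \citep{fang}, and this order is optimal \citep{arjevani}.

In a more general model, both the Lipschitz constant and the noise may grow linearly with $\|\na F(x)\|$. For this model \citet{ljz} analyzed Normalized STORM, a single-loop method with a constant batch size. Their main theorem gives a near-optimal rate with high probability, and a companion theorem gives the optimal rate in expectation.

The high-probability proof has to break a circle. Concentration of the gradient estimator requires bounded noise, bounded noise requires bounded gradients, and the gradients are shown to be bounded only when the estimator is accurate. Liu et al.\ follow this circle one iteration at a time, with a gradient threshold chosen to reproduce itself.

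We avoid the circle by proving a \emph{relative} error bound. A normalized step makes progress whenever the error is a small fraction of the current gradient, however large that gradient is. Such a bound can be proved without knowing anything about the progress of the algorithm.

\subsection{Our Contributions}

We reprove the high-probability theorem of \citet{ljz} for the same algorithm and under the same assumptions. All the probability is in a single one-step inequality, Lemma~\ref{lem:drift}, followed by Markov's inequality and a union bound. This replaces their Hilbert-space concentration inequality and the result of \citet{cm21} behind it, their two truncated martingale estimates, the self-consistent threshold and the induction over events.

We also reprove their in-expectation theorem, with the same batch-size threshold and the same dependence on both batch sizes. Its two backward inductions over conditional expectations are replaced by one identity.

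As by-products, we replace $\log(T/\delta)$ by $\log(1/\delta)$, and we obtain $O(\epsilon^{-2}\log(1/\delta))$ complexity with batch size one when the noise is purely multiplicative. Every lemma we use is proved in the appendix.

\subsection{Related Work}

\textbf{Generalized $(L_0,L_1)$-smoothness:} The condition is due to \citet{zhangj}, and the form used here to \citet{zhangb}. \citet{reis} and \citet{chen} reached $O(\epsilon^{-3})$ complexity with large batches. The closest work to ours is \citet{ljz}, whose induction builds on \citet{lzz}. \citet{li} use stopping times to analyze Adam and a variance-reduced variant, and their argument also rests on bounding the gradients along the trajectory. The observation that bounded steps make nearby gradients comparable is not new. It is used, for example, by \citet{faw} for AdaGrad-Norm and by \citet{crawshaw} for a sign method with momentum.

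\textbf{Variance reduction for stochastic optimization:} STORM and its error recursion come from \citet{co19}. The descent inequality for normalized steps comes from \citet{cm20}; see \citet{jin} for the generalized smooth case. Recently, \citet{luo} gave a unified high-probability analysis through a vector Freedman inequality, assuming a uniform sub-Gaussian noise level. In expectation, \citet{jiang} give a short analysis of STORM under average smoothness and bounded variance, and \citet{upadhyay} treat Normalized STORM when the variance grows with the distance from the initial point. These settings differ from the one considered here.

\textbf{Concentration for contracting recursions:} Propagating an exponential moment through a contraction is a known technique \citep{harvey,cmz}, and Lemma~\ref{lem:drift} is an instance of it. Our contribution is the random rescaling that puts the STORM error in this form.

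\section{Preliminaries}\label{sec:prelim}

\textbf{Notations:} We write $[T]=\{1,\dots,T\}$ and use the Euclidean norm. The symbol $O(\cdot)$ hides only absolute constants. If $L_1=0$, then $1/L_1=\infty$.

\subsection{$(L_0,L_1)$-Smoothness}

\begin{defn}\label{def:smooth}
A differentiable function $F$ is $(L_0,L_1)$-smooth if, whenever $\|x-y\|\le 1/L_1$,
\[
\|\na F(x)-\na F(y)\|\le (L_0+L_1\|\na F(x)\|)\|x-y\|.
\]
\end{defn}

Given the initial point $x_1$, put $\Delta_1=F(x_1)-\inf F$ and $D=\sqrt{\Delta_1L_0}+\Delta_1L_1$.

\begin{lem}\label{lem:smooth}
Let $F$ be $(L_0,L_1)$-smooth and bounded below. For $\|x-y\|\le1/L_1$,
\begin{equation}\label{eq:smooth}
F(y)\le F(x)+\langle\na F(x),y-x\rangle+\tfrac12(L_0+L_1\|\na F(x)\|)\|y-x\|^2 .
\end{equation}
Moreover, $\|\na F(x_1)\|\le3D$.
\end{lem}

Inequality \eqref{eq:smooth} is standard. The second claim is a weak form of Lemma 2.3 of \citet{ljz}. We need it only at $x_1$, and only to express our bound in their terms.

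\subsection{Problem Setup}

The functions $F$ and $f$ are differentiable in $x$, and $L_0,L_1,\sigma_0,\sigma_1\ge0$. We keep the assumptions and labels of \citet{ljz}. Below, $x$ and $y$ are arbitrary points with $\|x-y\|\le1/L_1$.

\medskip
\noindent\textbf{1. Finite lower bound:} $\inf F>-\infty$.

\noindent\textbf{2. Unbiased gradients:} $\E[\na f(x,\Xi)]=\na F(x)$.

\noindent\textbf{3A. Almost sure smoothness:} $\|\na f(x,\Xi)-\na f(y,\Xi)\|\le(L_0+L_1\|\na F(x)\|)\|x-y\|$ a.s.

\noindent\textbf{3B. Expected smoothness:} $\E\|\na f(x,\Xi)-\na f(y,\Xi)\|^2\le(L_0+L_1\|\na F(x)\|)^2\|x-y\|^2$.

\noindent\textbf{4A. Almost sure affine noise:} $\|\na f(x,\Xi)-\na F(x)\|\le\sigma_0+\sigma_1\|\na F(x)\|$ a.s.

\noindent\textbf{4B. Expected affine noise:} $\E\|\na f(x,\Xi)-\na F(x)\|^2\le\sigma_0^2+\sigma_1^2\|\na F(x)\|^2$.
\medskip

By Assumption 2 and Jensen's inequality, either 3A or 3B makes $F$ an $(L_0,L_1)$-smooth function. We assume $\na F(x_1)\ne0$ throughout, since the results of Section~\ref{sec:results} are otherwise trivial. In particular, $D>0$.

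Our only concentration tool is the scalar lemma of \citet{hoeffding}.

\begin{lem}\label{lem:hoeffding}
If $Y$ is a real random variable with $\E Y=0$ and $|Y|\le c$, then $\E\exp(Y)\le\exp(c^2/2)$.
\end{lem}

\section{Algorithm and Results}\label{sec:results}

\subsection{Normalized STORM}

At time $t$ the method draws fresh independent samples $\Xi_t^1,\dots,\Xi_t^K\sim\mathcal D$. For $n\le K$, write $G_t^n(x)=\frac1n\sum_{i=1}^n\na f(x,\Xi_t^i)$.

\medskip
\noindent\textbf{Algorithm 1 (Normalized STORM).} Given $x_1$, batch sizes $1\le k\le K$, momentum $\beta\in[0,1)$ and step size $\eta>0$, set $m_1=G_1^K(x_1)$ and
\begin{align*}
m_t&=\beta m_{t-1}+(1-\beta)G_t^K(x_t)+\beta\big(G_t^k(x_t)-G_t^k(x_{t-1})\big) &&(2\le t\le T),\\
x_{t+1}&=x_t-\eta\, m_t/\|m_t\| &&(1\le t\le T).
\end{align*}
If $m_t=0$, we read $m_t/\|m_t\|$ as $0$.

\subsection{Convergence Guarantee}

The bounds involve two noise levels,
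\[
s=\sigma_0+\sigma_1\|\na F(x_1)\|,\qquad S=\sigma_0+\sigma_1D .
\]
By Lemma~\ref{lem:smooth}, $s\le3S$.

\begin{thm}\label{thm:hp}
Let Assumptions 1, 2, 3A and 4A hold. Fix any $1\le k\le K$, $T\ge1$ and $\delta\in(0,1)$, and put $\ell=\log(4T/\delta)$. There are $\beta$ and $\eta$ for which Algorithm 1 satisfies, with probability at least $1-\delta$,
\[
\min_{t\in[T]}\|\na F(x_t)\|=O\left(\frac{D}{\sqrt T}+\sqrt[3]{\frac{(sS^2+SD^2)\,\ell}{T}}\right).
\]
\end{thm}

This implies Theorem 3.1 of \citet{ljz}, including the explicit logarithmic factors given in their appendix. In our notation, their bound is
\[
O\left(\frac sT+\frac{D\,\ell^{1/4}}{\sqrt T}+\sqrt[3]{\frac{sS^2\ell}{T}}+\sqrt[3]{\frac{SD^2\ell}{T}}\right).
\]
Our values of $\beta$ and $\eta$ are given in Appendix~\ref{app:main}. They differ from theirs but are computed from the same quantities. The method also yields the following improvement, on which neither theorem depends.

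\begin{prop}\label{prop:extra}
Theorem~\ref{thm:hp} remains true with $\ell=\log(4/\delta)$. If in addition $\sigma_0=0$, then for every $\epsilon>0$ and suitable $\beta,\eta$, with probability at least $1-\delta$ the algorithm visits a point with gradient norm $O(\epsilon)$ within
\[
\left\lceil(1+\sigma_1)^2\left(\frac{s+\Delta_1L_1}{\epsilon}+\frac{\Delta_1L_0}{\epsilon^2}\right)\log\frac4\delta\right\rceil
\]
iterations. This includes the case $K=k=1$.
\end{prop}

The last statement is Theorem 3.3 of \citet{ljz}.

\begin{thm}\label{thm:exp}
Let Assumptions 1, 2, 3B and 4B hold. Fix $1\le k\le K$ with $K\ge64\sigma_1^2$, and any $T\ge1$. There are $\beta$ and $\eta$ for which Algorithm 1 satisfies
\[
\min_{t\in[T]}\E\|\na F(x_t)\|=O\left(\frac{\Delta_1L_1+s/\sqrt K}{T}+\sqrt{\frac{\Delta_1L_0}{T}}+\sqrt[3]{\frac HT}\right),
\]
where
\[
H=\frac{\sigma_0\Delta_1L_0}{\sqrt{kK}}+\frac{\sigma_0^2s}{K^{3/2}}+\frac{\sigma_0^2\Delta_1L_1}{\sqrt k\,K}.
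\]
\end{thm}

\section{Theoretical Analysis}\label{sec:analysis}

This section states the four lemmas behind the theorems; their proofs are in Appendix~\ref{app:lemmas}. Write
\[
\alpha=1-\beta,\qquad g_t=\|\na F(x_t)\|,\qquad \bar g=\frac1T\sum_{t=1}^Tg_t .
\]
Let $\F_t$ be generated by the samples up to time $t$, so that $x_t$ and $g_t$ are $\F_{t-1}$-measurable. The two sources of noise,
\[
\xi_t=G_t^K(x_t)-\na F(x_t),\qquad
Z_t=G_t^k(x_t)-G_t^k(x_{t-1})-\na F(x_t)+\na F(x_{t-1}),
\]
have mean zero given $\F_{t-1}$. Let $e_t=m_t-\na F(x_t)-\beta^{t-1}\xi_1$ be the estimation error with its initial transient removed (here $0^0=1$). The update of $m_t$ then reads
\begin{equation}\label{eq:rec}
e_1=0,\qquad e_t=\beta e_{t-1}+w_t,\qquad w_t:=\alpha\xi_t+\beta Z_t\qquad(t\ge2).
\end{equation}
All expectations below are finite, because $\na F$ is continuous and the iterates stay within distance $\eta T$ of $x_1$.

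Both theorems start from the usual descent inequality for normalized steps.

\begin{lem}\label{lem:descent}
Under Assumptions 1, 2 and either 3A or 3B, if $\eta L_1\le1$, then
\[
\bar g\le\frac{2\Delta_1}{\eta T}+\eta L_0+\frac{4\|\xi_1\|}{\alpha T}+\frac4T\sum_{t=1}^T\|e_t\| .
\]
\end{lem}

\subsection{Towards High-Probability Convergence}

Fix an accuracy $\epsilon>0$. We aim for the relative bound $\|e_t\|\le(\epsilon+g_t)/8$. It makes the last term of Lemma~\ref{lem:descent} at most $(\epsilon+\bar g)/2$, and $\bar g/2$ can then be moved to the left. Define a scale $r_t$ and choose the step size by
\begin{equation}\label{eq:scale}
\nu=1+\sigma_1,\qquad \kappa=\nu+\frac{\sigma_0}{\epsilon},\qquad
r_t=\kappa\epsilon+\nu g_t,\qquad
\eta=\frac\alpha4\left(L_1+\frac{\nu L_0}{\kappa\epsilon}\right)^{-1}.
\end{equation}
The scale is positive and $\F_{t-1}$-measurable, and it satisfies
\begin{equation}\label{eq:sandwich}
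\sigma_0+\sigma_1g_t\le r_t\le\kappa(\epsilon+g_t).
\end{equation}
It may become large, but it changes more slowly than the momentum forgets.

\begin{lem}\label{lem:scale}
Under Assumptions 2, 3A and 4A, with the choices \eqref{eq:scale}, for $t\ge2$,
\[
|r_t-r_{t-1}|\le\frac\alpha4\min\{r_{t-1},r_t\}\qquad\text{and}\qquad\|w_t\|\le2\alpha r_t .
\]
\end{lem}

Hence, if we divide \eqref{eq:rec} by $r_t$, the recursion still contracts, and its increments become bounded by a constant. This gives the key estimate.

\begin{lem}\label{lem:drift}
In the setting of Lemma~\ref{lem:scale}, let $u_t=e_t/(4\sqrt\alpha\,r_t)$ and $X_t=\exp(\|u_t\|^2)$. Then
\[
\E[X_t\mid\F_{t-1}]\le\beta X_{t-1}+2\alpha\qquad(t\ge2).
\]
Consequently $\E X_t\le2$ for every $t$.
\end{lem}

By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\|e_t\|\le4\sqrt{\alpha\ell}\,\kappa(\epsilon+g_t)$ for all $t\in[T]$. Taking $\sqrt{\alpha\ell}=1/(32\kappa)$ gives the relative bound. What remains for Theorem~\ref{thm:hp} is to choose $\epsilon$.

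\subsection{Towards In-Expectation Convergence}

In expectation it is enough to rescale each increment $w_t$ separately. This splits $e_t$ into an additive part, bounded by orthogonality, and a multiplicative part, bounded by the triangle inequality. The resulting estimate does the work of Lemmas 4.5--4.7 of \citet{ljz}; see also \citet{jin}.

\begin{lem}\label{lem:exp}
Under Assumptions 2, 3B and 4B, if $\eta L_1\le1$, then
\[
\frac1T\sum_{t=1}^T\E\|e_t\|\le\frac A{\sqrt\alpha}+\frac B\alpha\,\E\bar g,
\qquad\text{where}\quad
A=\frac{\alpha\sigma_0}{\sqrt K}+\frac{\eta L_0}{\sqrt k},\quad
B=\frac{\alpha\sigma_1}{\sqrt K}+\frac{\eta L_1}{\sqrt k}.
\]
\end{lem}

\section{Conclusion}

The guarantees of Normalized STORM under generalized smoothness do not require a uniform gradient bound. Once the error is measured in units of the current noise level, its concentration uses only the length of the steps and separates from the descent argument. As in the original work, the tuning requires the problem parameters and the high-probability result assumes almost sure noise bounds. We have not optimized the absolute constants.

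\begin{thebibliography}{99}

\bibitem[Arjevani et~al.(2023)]{arjevani}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro and B.~Woodworth.
Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199:165--214, 2023.

\bibitem[Chen et~al.(2023a)]{cmz}
Z.~Chen, S.~T. Maguluri and M.~Zubeldia.
Concentration of contractive stochastic approximation: Additive and multiplicative noise. arXiv:2303.15740, 2023.

\bibitem[Chen et~al.(2023b)]{chen}
Z.~Chen, Y.~Zhou, Y.~Liang and Z.~Lu.
Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. In \emph{ICML}, 2023.

\bibitem[Crawshaw et~al.(2022)]{crawshaw}
M.~Crawshaw, M.~Liu, F.~Orabona, W.~Zhang and Z.~Zhuang.
Robustness to unbounded smoothness of generalized SignSGD. In \emph{NeurIPS}, 2022.

\bibitem[Cutkosky and Mehta(2020)]{cm20}
A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD. In \emph{ICML}, 2020.

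\bibitem[Cutkosky and Mehta(2021)]{cm21}
A.~Cutkosky and H.~Mehta.
High-probability bounds for non-convex stochastic optimization with heavy tails. In \emph{NeurIPS}, 2021.

\bibitem[Cutkosky and Orabona(2019)]{co19}
A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD. In \emph{NeurIPS}, 2019.

\bibitem[Fang et~al.(2018)]{fang}
C.~Fang, C.~J. Li, Z.~Lin and T.~Zhang.
SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.

\bibitem[Faw et~al.(2022)]{faw}
M.~Faw, I.~Tziotis, C.~Caramanis, A.~Mokhtari, S.~Shakkottai and R.~Ward.
The power of adaptivity in SGD: Self-tuning step sizes with unbounded gradients and affine variance. In \emph{COLT}, 2022.

\bibitem[Harvey et~al.(2019)]{harvey}
N.~J.~A. Harvey, C.~Liaw, Y.~Plan and S.~Randhawa.
Tight analyses for non-smooth stochastic gradient descent. In \emph{COLT}, 2019.

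\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jiang et~al.(2026)]{jiang}
W.~Jiang, Y.~Wang, W.~Yang, R.~Yan, L.~Zhang and Z.~Li.
Convergence analysis of STORM under different geometries. arXiv:2610.01599, 2026.

\bibitem[Jin et~al.(2021)]{jin}
J.~Jin, B.~Zhang, H.~Wang and L.~Wang.
Non-convex distributionally robust optimization: Non-asymptotic analysis. In \emph{NeurIPS}, 2021.

\bibitem[Li et~al.(2023)]{li}
H.~Li, A.~Rakhlin and A.~Jadbabaie. Convergence of Adam under relaxed assumptions. arXiv:2304.13972, 2023.

\bibitem[Liu et~al.(2023a)]{ljz}
Z.~Liu, S.~Jagabathula and Z.~Zhou.
Near-optimal non-convex stochastic optimization under generalized smoothness. arXiv:2302.06032, 2023.

\bibitem[Liu et~al.(2023b)]{lzz}
Z.~Liu, J.~Zhang and Z.~Zhou.
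Breaking the lower bound with (little) structure: Acceleration in non-convex stochastic optimization with heavy-tailed noise. In \emph{COLT}, 2023.

\bibitem[Luo et~al.(2026)]{luo}
Z.~Luo, A.~Upadhyay, M.~B. Sahin, S.~B. Moon, A.~Makur and A.~Hashemi.
Unified high-probability analysis of stochastic variance-reduced estimation. arXiv:2605.15388, 2026.

\bibitem[Reisizadeh et~al.(2023)]{reis}
A.~Reisizadeh, H.~Li, S.~Das and A.~Jadbabaie.
Variance-reduced clipping for non-convex optimization. arXiv:2303.00883, 2023.

\bibitem[Upadhyay et~al.(2026)]{upadhyay}
A.~Upadhyay, A.~Fazla and A.~Hashemi.
Beyond bounded variance: Variance-reduced normalized methods for nonconvex optimization under Blum--Gladyshev noise. arXiv:2605.15314, 2026.

\bibitem[Zhang et~al.(2020a)]{zhangb}
B.~Zhang, J.~Jin, C.~Fang and L.~Wang.
Improved analysis of clipping algorithms for non-convex optimization. In \emph{NeurIPS}, 2020.

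\bibitem[Zhang et~al.(2020b)]{zhangj}
J.~Zhang, T.~He, S.~Sra and A.~Jadbabaie.
Why gradient clipping accelerates training: A theoretical justification for adaptivity. In \emph{ICLR}, 2020.

\end{thebibliography}

\appendix

\section{Missing Proofs in Section \ref{sec:prelim}}

\subsection{Proof of Lemma \ref{lem:smooth}}

Integrating Definition~\ref{def:smooth} along the segment from $x$ to $y$ gives \eqref{eq:smooth}. Now suppose $g_1=\|\na F(x_1)\|>0$. Then $\Delta_1>0$. Also $L_0+L_1>0$, since a nonconstant affine function is unbounded below. So $D>0$, and $h=\Delta_1/D\le1/L_1$. For a step of length $h$ along $-\na F(x_1)$, \eqref{eq:smooth} gives $-\Delta_1\le-hg_1/2+h^2L_0/2$. Hence $g_1\le2D+\Delta_1L_0/D\le3D$. \qed

\subsection{Proof of Lemma \ref{lem:hoeffding}}

The case $c=0$ is trivial. Otherwise, convexity gives $\exp(Y)\le\cosh c+(Y/c)\sinh c$. Take expectations and use $\cosh c\le\exp(c^2/2)$. \qed

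\section{Full Statements of Main Theorems and Proofs}\label{app:main}

\subsection{High-Probability Bound}

\begin{thm}\label{thm:hp-full}
In the setting of Theorem~\ref{thm:hp}, fix any $\epsilon>0$. Take $\alpha=1/(1024\kappa^2\ell)$, with $\nu,\kappa,\eta$ as in \eqref{eq:scale}. Then, with probability at least $1-\delta$,
\[
\bar g=O\left(\epsilon+\frac{Q\ell}{T}\right),\qquad\text{where}\quad
Q=\kappa^2(s+\Delta_1L_1)+\frac{\nu\kappa\Delta_1L_0}{\epsilon}.
\]
\end{thm}

\begin{proof}
We have $\eta L_1\le1$, $\|\xi_1\|\le s$ and $4\|e_t\|=r_t\|u_t\|/(2\kappa\sqrt\ell)$. So Lemma~\ref{lem:descent} gives
\begin{equation}\label{eq:master}
\bar g\le U+\frac1T\sum_{t=1}^T\frac{r_t}{2\kappa}\cdot\frac{\|u_t\|}{\sqrt\ell},
\qquad U:=\frac{2\Delta_1}{\eta T}+\eta L_0+\frac{4s}{\alpha T}.
\end{equation}
Substituting $\eta$ and $\alpha$, and using $\eta L_0\le\alpha\kappa\epsilon\le\epsilon$, we get $U\le\epsilon+2^{13}Q\ell/T$.

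By Lemma~\ref{lem:drift} and Markov's inequality, $\Pr[\|u_t\|^2>\ell]\le2\exp(-\ell)\le\delta/T$. Thus, with probability at least $1-\delta$, $\|u_t\|\le\sqrt\ell$ for all $t\in[T]$. On this event, \eqref{eq:sandwich} and \eqref{eq:master} give $\bar g\le U+(\epsilon+\bar g)/2$, that is, $\bar g\le2U+\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Let $\epsilon=D/\sqrt T+((sS^2+SD^2)\ell/T)^{1/3}$. If $g_1\le3\epsilon$, any parameters work. Otherwise $\epsilon\le\min\{g_1,D\}$ by Lemma~\ref{lem:smooth}, and we show $\bar g=O(\epsilon)$.

\emph{Small noise: $\sigma_1+\sigma_0/\epsilon\le1/8$.} No momentum is needed. Take $\beta=0$ and $\eta=\Delta_1/(D\sqrt T)\le1/L_1$. Then $e_t=\xi_t$ for $t\ge2$, and $\|\xi_t\|\le(\epsilon+g_t)/8$ for all $t$. Lemma~\ref{lem:descent} gives $\bar g\le3D/\sqrt T+(\epsilon+\bar g)/2$, so $\bar g\le7\epsilon$.

\emph{Large noise: $\sigma_1+\sigma_0/\epsilon>1/8$.} Use Theorem~\ref{thm:hp-full}. Here $\kappa\epsilon\le9(\sigma_0+\sigma_1\epsilon)\le9\min\{s,S\}$. Since $s\le3S$, $\Delta_1L_1\le D$ and $\nu\Delta_1L_0\le D^2+SD$,
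\[
\epsilon^2Q\le\kappa\epsilon\,\big[9S(3S+D)+D^2+SD\big]\le32\,\kappa\epsilon\,(S^2+D^2)\le288\,(sS^2+SD^2)\le\frac{288\,T\epsilon^3}{\ell}.
\]
Hence $Q\ell/T\le288\epsilon$.
\end{proof}

\subsection{In-Expectation Rate}

Theorem~\ref{thm:exp} follows from the next statement, because $\min_t\E g_t\le\E\bar g$.

\begin{thm}
In the setting of Theorem~\ref{thm:exp}, let $\epsilon$ be the expression inside its $O(\cdot)$, and take
\[
\frac1\alpha=1+\frac{\sigma_0^2}{K\epsilon^2},\qquad
\frac1\eta=L_1\left(1+\frac{16}{\alpha\sqrt k}\right)+\frac{L_0}{\epsilon}\left(1+\frac4{\sqrt{\alpha k}}\right).
\]
Then $\E\bar g\le156\epsilon$.
\end{thm}

\begin{proof}
We have $\eta L_1\le1$, $\E\|\xi_1\|\le s/\sqrt K$ and $4B/\alpha\le\frac12+\frac14$. Lemmas~\ref{lem:descent} and \ref{lem:exp} therefore give
\[
\frac14\E\bar g\le\frac{2\Delta_1}{\eta T}+\frac{4s}{\alpha T\sqrt K}+\eta L_0\left(1+\frac4{\sqrt{\alpha k}}\right)+4\sigma_0\sqrt{\frac\alpha K}.
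\]
The last two terms total at most $5\epsilon$. Since $1/\sqrt\alpha\le1+\sigma_0/(\sqrt K\epsilon)$, the first two total at most
\[
\frac{34}{T}\left(\Delta_1L_1+\frac s{\sqrt K}+\frac{\Delta_1L_0}{\epsilon}+\frac H{\epsilon^2}\right)\le34\epsilon. \qedhere
\]
\end{proof}

\subsection{Removing the Factor $\log T$}

\begin{proof}[Proof of Proposition~\ref{prop:extra}]
It suffices to prove Theorem~\ref{thm:hp-full} with $\ell=\log(4/\delta)\ge1$. The deduction of Theorem~\ref{thm:hp} is then unchanged. For $\sigma_0=0$ we have $\kappa=\nu$, and we take $T=\lceil Q\ell/\epsilon\rceil$.

We replace the union bound by an average with weights $r_t$. Let $Y_t=r_t(X_t-1)\ge0$, so $Y_1=0$. Lemma~\ref{lem:scale} gives $\beta r_t\le(1-\alpha/2)r_{t-1}$, and then Lemma~\ref{lem:drift} gives
\[
\E Y_t\le(1-\alpha/2)\,\E Y_{t-1}+\alpha\,\E r_t .
\]
Summing over $t$ yields $\sum_t\E Y_t\le2\sum_t\E r_t$, that is, $\sum_t\E[r_tX_t]\le3\sum_t\E r_t$. By \eqref{eq:sandwich},
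\begin{equation}\label{eq:W}
W:=\frac1{16\kappa T}\sum_{t=1}^Tr_tX_t\qquad\text{satisfies}\qquad\E W\le\frac{\epsilon+\E\bar g}{4}.
\end{equation}
Next,
\[
\frac{\|u_t\|}{\sqrt\ell}\le1+\frac{\|u_t\|^2-\ell}{2\ell}\le1+\frac12\exp(\|u_t\|^2-\ell)=1+\frac{\delta X_t}{8}.
\]
Inequality \eqref{eq:master} and the bound on $U$ hold for any $\ell\ge1$, so $\bar g\le2U+\epsilon+2\delta W$ almost surely. Inserting this in \eqref{eq:W} gives $\E W\le U+\epsilon$. By Markov's inequality, $\delta W\le U+\epsilon$ with probability at least $1-\delta$, and then $\bar g\le4U+3\epsilon$.
\end{proof}

\section{Missing Proofs in Section \ref{sec:analysis}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:descent}}

By the Cauchy--Schwarz and triangle inequalities,
\[
\left\langle\na F(x_t),\frac{m_t}{\|m_t\|}\right\rangle\ge\|m_t\|-\|m_t-\na F(x_t)\|\ge g_t-2\|m_t-\na F(x_t)\| .
\]
Together with \eqref{eq:smooth} and $\eta L_1\le1$, this gives
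\[
F(x_{t+1})\le F(x_t)-\frac\eta2g_t+\frac{\eta^2L_0}{2}+2\eta\big(\beta^{t-1}\|\xi_1\|+\|e_t\|\big).
\]
Sum over $t\in[T]$ and multiply by $2/(\eta T)$. \qed

\subsection{Proof of Lemma \ref{lem:scale}}

The step size satisfies $\eta L_1\le\alpha/4$ and $\nu\eta L_0\le\alpha\kappa\epsilon/4$. Hence
\[
\nu\eta(L_0+L_1g_j)\le\alpha r_j/4\qquad\text{for every }j.
\]
Since $|r_t-r_{t-1}|\le\nu\|\na F(x_t)-\na F(x_{t-1})\|$ and $\|x_t-x_{t-1}\|\le\eta$, the first claim follows from Definition~\ref{def:smooth}, applied once with $x=x_t$ and once with $x=x_{t-1}$. For the second, Assumptions 3A and 4A give
\[
\|w_t\|\le\alpha(\sigma_0+\sigma_1g_t)+2\eta(L_0+L_1g_t)\le\alpha r_t+\alpha r_t/2,
\]
where we used \eqref{eq:sandwich} and $\nu\ge1$. \qed

\subsection{Proof of Lemma \ref{lem:drift}}

By \eqref{eq:rec}, $u_t=p+v$, where
\[
p=\beta\,\frac{r_{t-1}}{r_t}\,u_{t-1},\qquad v=\frac{w_t}{4\sqrt\alpha\,r_t}.
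\]
Given $\F_{t-1}$, the vector $p$ is fixed and $v$ has mean zero. By Lemma~\ref{lem:scale}, $\|p\|\le\beta(1+\alpha/4)\|u_{t-1}\|$ and $\|v\|\le\sqrt\alpha/2$. Thus $\|u_t\|^2\le\|p\|^2+2\langle p,v\rangle+\alpha/4$. Apply Lemma~\ref{lem:hoeffding} conditionally to the scalar $2\langle p,v\rangle$, with $c=\sqrt\alpha\|p\|$:
\[
\E[X_t\mid\F_{t-1}]\le\exp\Big(\big(1+\tfrac\alpha2\big)\|p\|^2+\tfrac\alpha4\Big)
\le\exp\Big(\beta\|u_{t-1}\|^2+\alpha\cdot\tfrac14\Big)
\le\beta X_{t-1}+2\alpha .
\]
The second inequality uses $(1+\frac\alpha2)(1+\frac\alpha4)^2\beta\le\exp(\frac\alpha2+\frac\alpha2-\alpha)=1$. The third uses the convexity of $\exp$, with $\alpha+\beta=1$ and $\exp(1/4)\le2$. Since $X_1=1$, taking expectations gives $\E X_t\le2$ for all $t$. \qed

\subsection{Proof of Lemma \ref{lem:exp}}

Given $\F_{t-1}$, the vectors $\xi_t$ and $Z_t$ are averages of $K$ and $k$ independent centered terms, respectively. By Assumptions 4B and 3B, these terms have second moments at most $(\sigma_0+\sigma_1g_t)^2$ and $\eta^2(L_0+L_1g_t)^2$, because centering does not increase a second moment. Minkowski's inequality gives $\E[\|w_t\|^2\mid\F_{t-1}]\le(A+Bg_t)^2$.

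We may therefore write $w_t=(A+Bg_t)v_t$, where the $v_t$ are martingale differences with $\E[\|v_t\|^2\mid\F_{t-1}]\le1$ (take $v_t=0$ if $A+Bg_t=0$). By \eqref{eq:rec},
\[
e_t=A\sum_{j=2}^t\beta^{t-j}v_j+B\sum_{j=2}^t\beta^{t-j}g_jv_j .
\]
By orthogonality, the first sum has second moment at most $1/(1-\beta^2)\le1/\alpha$. In the second sum, $\E[g_j\|v_j\|]\le\E g_j$, since $g_j$ is $\F_{j-1}$-measurable. Hence $\E\|e_t\|\le A/\sqrt\alpha+B\sum_{j=2}^t\beta^{t-j}\E g_j$. Averaging over $t\in[T]$ proves the lemma. \qed

\end{document}
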